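\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{An Exact Chain Rule for Revenue Maximization\\ with Correlated Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller who operates $k$ markets, each a single item or a whole combinatorial auction. A buyer's values add up across the markets and may be arbitrarily correlated. Let $R_j$ be the optimal revenue from market $j$ alone when the seller observes the values in markets $1,\dots,j-1$. For every $k$ and all positive $R_1,\dots,R_k$ we determine exactly how large the revenue of a joint mechanism can be. The bound holds for one buyer with any distribution, and for Bayesian mechanisms with any number of independent buyers whose values have finite expectations. It implies that the joint revenue is at most $C_k(R_1+\dots+R_k)$, where the best constants are $C_1=1$ and $C_{k+1}=C_k/(1-e^{-C_k})$. Thus $C_2=e/(e-1)$ and $C_k=\ln k+\ln\ln k+o(1)$. We also show that dominant-strategy revenue from additive buyers and $k$ items is at most $C_k$ times the single-parameter ``copies'' benchmark, for every joint distribution and every downward-closed constraint.
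\end{abstract}

\section{Introduction}

The optimal way to sell one item is known from Myerson \cite{myerson}. With several items it is natural to ask how much more than the single-item revenues a joint mechanism can earn. For two independent items, Hart and Nisan \cite{hn17} bounded the ratio by $2$. Kupfer \cite{kupfer} asked how the answer depends on the individual revenues. He showed that if they are $R$ and $\alpha R$, with $\alpha\ge1$, then one buyer pays at most $(\alpha+3+\ln\alpha)R$ in expectation.

For one buyer and independent items, the ratio $2$ was lowered to $1+1/\sqrt e$ by Hart and Reny \cite{hr}. Giannakopoulos and Hahn \cite{gh} recently proved the bound $1+\frac12+\dots+\frac1k$ for $k$ items, and found the exact ratio, about $1.278$, for two i.i.d.\ items. Without independence no such bound exists: the ratio can be infinite, even for two items \cite{bckw,hn19}. Positive results for correlated values typically restrict the correlation \cite{bdhs} or the mechanisms \cite{ctt}.

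We restrict neither. The proofs in \cite{hn17,kupfer} fix the value of one item and sell the other, so what they really use is a \emph{conditional} revenue. We therefore put the items in an arbitrary order, and let $R_j$ be the revenue from item $j$ when its price may depend on the values of the earlier items. Then $R_1+\dots+R_k$ is the revenue of a seller who sells one item at a time and learns each value after that item has been offered. For independent items it is the revenue from selling separately. Our main result answers Kupfer's question exactly for these quantities, for any number of items. In particular, for two arbitrarily correlated items,
\[
\Rev(X,Y)\le \frac{e}{e-1}\bigl(\Rev(X)+\Rev(Y\mid X)\bigr),
\]
and the constant cannot be improved. So an unbounded gap between joint and separate selling is possible only when the first value is of unbounded use in pricing the second item. The closest earlier inequality we know is the marginal-mechanism bound of \cite{hn17}. It has the expectation of $X$ in place of $\Rev(X)$, and can be infinite when ours is finite.

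The same formula holds when each item is replaced by a market with arbitrary valuations. It also holds for any number of independent buyers whose values have finite expectations. For two independent markets it gives the ratio $e/(e-1)\approx1.582$, where \cite{hn17} gives $2$ for two groups of items and for two items with several buyers. Our worst-case examples are correlated. For one buyer and independent single items the ratios in \cite{gh} are smaller than ours, and we do not determine the exact ratio in that case.

In Section \ref{sec:copies} we allow correlation between buyers and constraints that link the items. There we compare dominant-strategy revenue with the ``copies'' benchmark of Chawla, Hartline and Kleinberg \cite{chk}, in which every value belongs to a separate agent. Chawla, Malec and Sivan \cite{cms} obtained constant factors for randomized mechanisms with unit-demand buyers and matroid constraints. We obtain the factor $C_k$ for additive buyers and every downward-closed constraint, and it is optimal up to $1+o(1)$.

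We use three known ideas. The first is the marginal mechanism of \cite{hn17,kupfer}. The second is a random discount with density proportional to $1/\theta$, as in Chawla, Teng and Tzamos \cite[Lemma 3.1]{ctt}, who build on \cite{bckw}. The third is the matching of buyers to surrogates \cite{hkm,bh}, which was combined with discounts in \cite{dw}. Our examples are built from truncated equal-revenue distributions, which are also extremal in single-item problems such as \cite{rs}.

\subsection*{Notations and Preliminaries}
\subsubsection*{Markets}
\begin{itemize}
\item There are $n$ buyers, indexed by superscripts, and $k$ markets, indexed by subscripts.
\item Buyer $i$ has a random value vector $X_j^i\in\mathbb R_+^{d_j}$ for market $j$. He values an allocation $q_j^i\in[0,1]^{d_j}$ at $X^i_j\cdot q^i_j$. Utilities are quasi-linear and add up across markets. We write $X_j=(X_j^1,\dots,X_j^n)$, and $|x|$ for the sum of the coordinates of $x$.
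\item The feasible allocations $(q_j^1,\dots,q_j^n)$ of market $j$ form a nonempty compact convex set. This set is closed under replacing any $q_j^i$ by $0$.
\item A single item has $d_j=1$ and the constraint $\sum_iq_j^i\le1$. A combinatorial auction with arbitrary nonnegative valuations has one coordinate for each nonempty bundle.
\item Until Section \ref{sec:copies}, different buyers are independent. The values of one buyer may have any joint distribution.
\end{itemize}

\subsubsection*{Mechanisms}
Each buyer may have a signal $H^i$, known to him and to the seller only. Signals and values are independent across buyers. A mechanism is a Borel map from signals and reported values to a feasible allocation and payments. For a given buyer with signal $h$ and report $x$:
\begin{itemize}
\item $q(h,x)$ and $s(h,x)$ are his allocation and payment, averaged over the other buyers, who report truthfully.
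\item $b(h,x)=x\cdot q(h,x)-s(h,x)$ is his utility.
\item IC means $b(h,x)\ge x\cdot q(h,x')-s(h,x')$ for all $h,x,x'$. IR means $b\ge0$.
\item NPT means $s\ge0$. Replacing $s(h,x)$ by $s(h,x)-s(h,0)$ in an IC and IR mechanism keeps IC and IR, gives NPT, and lowers no payment. We therefore assume NPT throughout.
\end{itemize}

\subsubsection*{Revenue}
\begin{itemize}
\item $\Rev(X\mid H)$ is the supremum of $\sum_i\E s^i$ over IC and IR mechanisms. Without signals we write $\Rev(X)$.
\item For one buyer and one item, $\Rev(X\mid H)=\E\bigl[\sup_p p\,\Prob(X\ge p\mid H)\bigr]$ by \cite{myerson}.
\item If $H$ is independent of $X$, then $\Rev(X\mid H)=\Rev(X)$, since a mechanism can be averaged over $H$.
\item $R_j=\Rev(X_j\mid X_1,\dots,X_{j-1})$. Here buyer $i$'s signal consists of his own earlier values.
\end{itemize}

\section{Result}

\begin{theorem}\label{thm:main}
Suppose that $n=1$ or that all values have finite expectations, and that $0<R_j<\infty$ for all $j$. Put $V_k=R_k$. For $j=k-1,\dots,1$, let $V_j$ be the unique solution in $(R_j,\infty)$ of
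\begin{equation}\label{eq:V}
V_j-R_j-R_j\ln\frac{V_j}{R_j}=V_{j+1}.
\end{equation}
Then
\[
\Rev(X_1,\dots,X_k)\le V_1 .
\]
For all positive numbers $R_1,\dots,R_k$, equality holds for some bounded distribution with one buyer and $k$ single items that has these conditional revenues.
\end{theorem}

\begin{theorem}\label{thm:const}
Let $C_1=1$ and $C_{m+1}=C_m/(1-e^{-C_m})$. If $n=1$ or all values have finite expectations, then
\[
\Rev(X_1,\dots,X_k)\le C_k\,(R_1+\dots+R_k).
\]
For every $k$ the constant is best possible, already for one buyer and single items. Moreover $C_k=\ln k+\ln\ln k+o(1)$.
\end{theorem}

For example, $C_2\approx1.582$, $C_3\approx1.991$ and $C_4\approx2.306$.

Both theorems are proved by removing one market at a time. Let $X$ denote the values in one market, $Y$ the values in some further markets, and $H$ the signals. Fix $\lambda\in(0,1)$ and an IC, IR and NPT mechanism for $(X,Y)$. For each buyer, let $a(h,x,y)$ be the part of $q(h,x,y)$ that lies in the first market, and define
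\begin{equation}\label{eq:gt}
g(h,x)=b(h,x,0),\qquad t(h,x,y)=s(h,x,y)-x\cdot a(h,x,y)+g(h,x).
\end{equation}
IC for the type $(x,0)$ says that
\begin{equation}\label{eq:menu}
g(h,x)=\max_{x',y'}\ \bigl[x\cdot a(h,x',y')-s(h,x',y')\bigr].
\end{equation}
In particular $g$ is continuous in $x$, and $0\le g(h,x)\le|x|$.

\begin{lemma}\label{lem:later}
Consider the mechanism for $Y$, with signals $(H,X)$, that runs the given mechanism, delivers only the allocation in the further markets, and charges $t$. It is IC, IR and NPT. Hence $\sum_i\E t^i\le \Rev(Y\mid H,X)$.
\end{lemma}
\begin{proof}
A buyer with signal $(h,x)$ and value $y$ who reports $y'$ gets the utility that the type $(x,y)$ gets from reporting $(x,y')$ in the given mechanism, minus $g(h,x)$. This gives IC. Reporting $0$ gives him utility at least $b(h,x,0)-g(h,x)=0$, so IR holds. Finally $t\ge0$ by \eqref{eq:menu}.
\end{proof}

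It remains to recover the difference between $(1-\lambda)s$ and $t$ from the first market, without using $Y$. We begin with one buyer.

\begin{lemma}\label{lem:one}
If $n=1$, then $(1-\lambda)\E s\le\ln(1/\lambda)\,\Rev(X\mid H)+\E t$.
\end{lemma}
\begin{proof}
For $\theta>0$, let the type $x$ receive $a(h,x/\theta,0)$ and pay $\pi_\theta(h,x)=\theta s(h,x/\theta,0)$. By \eqref{eq:menu}, this choice attains
\[
u(\theta)=\max_{x',y'}\ \bigl[x\cdot a(h,x',y')-\theta s(h,x',y')\bigr]=\theta g(h,x/\theta)\ge0 .
\]
So we have an IC and IR mechanism for the first market, and $\E\pi_\theta\le\Rev(X\mid H)$.

For fixed $(h,x)$ the function $u$ is convex, and $-\pi_\theta/\theta$ is a subgradient at $\theta$. Therefore
\[
u(\lambda)-u(1)=\int_\lambda^1\pi_\theta(h,x)\,\frac{d\theta}{\theta}.
\]
Now $u(1)=g(h,x)$. For every $y$, the choice $(x',y')=(x,y)$ and \eqref{eq:gt} give
\[
u(\lambda)\ge x\cdot a-\lambda s=(1-\lambda)s-t+g .
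\]
Hence $(1-\lambda)s\le t+\int_\lambda^1\pi_\theta\,d\theta/\theta$ at every point. All terms are nonnegative, so we may take expectations.
\end{proof}

With several buyers, a discount can raise demand beyond what is feasible. We prevent this by adding congestion fees, which keep each option from being chosen more often than in the given mechanism. The fees depend on $\theta$, but the subgradient argument survives and nothing is lost.

\begin{lemma}\label{lem:many}
If all values have finite expectations, then for every $n$,
\[
(1-\lambda)\sum_i\E s^i\le\ln(1/\lambda)\,\Rev(X\mid H)+\sum_i\E t^i .
\]
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Steps 1--3 concern one buyer at a time, and we omit his index. Write $T=(H,X,Y)$ for his signal and values.

\emph{Step 1: a finite menu.} Partition the cube that contains $a(T)$ into finitely many Borel cells of $\ell_\infty$-diameter at most $\varepsilon$. Let $J$ be the cell that contains $a(T)$, and number the cells of positive probability $1,\dots,m$. Put
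\[
\mu_c=\Prob(J=c),\qquad a_c=\E[a(T)\mid J=c],\qquad
p_c(h)=\sup_{x\ge0}\ \bigl[x\cdot a_c-\varepsilon|x|-g(h,x)\bigr].
\]
The price $p_c$ takes values in $[0,\infty]$. It is Borel, since the supremum can be taken over rational $x$. Add a null option with $a_0=0$ and $p_0=0$. By definition,
\begin{equation}\label{eq:upper}
x\cdot a_c-p_c(h)\le g(h,x)+\varepsilon|x|\qquad(0\le c\le m).
\end{equation}
Almost surely $\|a_J-a(T)\|_\infty\le\varepsilon$. Together with \eqref{eq:menu}, this gives
\begin{equation}\label{eq:own}
p_J(H)\le\sup_{x\ge0}\ \bigl[x\cdot a(T)-g(H,x)\bigr]\le s(T).
\end{equation}

\emph{Step 2: congestion fees.} For $\theta>0$ and $\kappa\in\mathbb R^m$, with $\kappa_0=0$, define
\[
\Phi_\theta(\kappa)=\sum_{c=1}^m\mu_c\kappa_c+\E\max_{0\le c\le m}\bigl[X\cdot a_c-\theta p_c(H)-\kappa_c\bigr],
\qquad G(\theta)=\min_{\kappa\ge0}\Phi_\theta(\kappa).
\]
The function $\Phi_\theta$ is finite and convex. It is at least $\sum_c\mu_c\kappa_c$, so the minimum is attained. Call a random option $D$ \emph{admissible} if $\Prob(D=c)\le\mu_c$ for all $c\ge1$. Bounding the maximum from below by its value at $c=D$, we get
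\begin{equation}\label{eq:weak}
G(\theta)\ge\E\bigl[X\cdot a_D-\theta p_D(H)\bigr]\qquad\text{for every admissible $D$.}
\end{equation}

Let $\kappa^\theta$ be a minimizer, and let $S=S(H,X)$ be the set of options that attain the maximum at $\kappa^\theta$. By dominated convergence, the derivative of $\Phi_\theta$ at $\kappa^\theta$ in a direction $v$ is
\[
\mu\cdot v+\sum_{A}\Prob(S=A)\max_{c\in A}(-v_c),\qquad v_0=0 .
\]
This is the support function of the polytope of vectors $\bigl(\mu_c-\Prob(D=c)\bigr)_{c\ge1}$, where $D$ is drawn from $S$ by a random rule that depends only on $S$. So this polytope is the subdifferential of $\Phi_\theta$ at $\kappa^\theta$.

At a minimum over $\kappa\ge0$, some subgradient is nonnegative and orthogonal to $\kappa^\theta$. Hence there is a tie-breaking rule whose choice $D_\theta$ is admissible and has $\Prob(D_\theta=c)=\mu_c$ whenever $\kappa^\theta_c>0$. For $D=D_\theta$ the inequality \eqref{eq:weak} is an equality. Also $\theta p_{D_\theta}(H)\le|X|$, so the expected price is finite.

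\emph{Step 3: the effect of the discount.} By \eqref{eq:weak}, the affine function $\theta'\mapsto\E[X\cdot a_{D_\theta}-\theta'p_{D_\theta}(H)]$ lies below $G$, and it touches $G$ at $\theta$. So $G$ is convex and
\[
G(\lambda)-G(1)=\int_\lambda^1\E p_{D_\theta}(H)\,d\theta .
\]
By \eqref{eq:upper}, $G(1)\le\Phi_1(0)\le\E g+\varepsilon\E|X|$. The option $J$ is admissible, so \eqref{eq:weak} and \eqref{eq:own} give $G(\lambda)\ge\E[X\cdot a-\lambda s]-\varepsilon\E|X|$. Using \eqref{eq:gt}, we conclude that
\begin{equation}\label{eq:perbuyer}
(1-\lambda)\E s-\E t\le\int_\lambda^1\E p_{D_\theta}(H)\,d\theta+2\varepsilon\E|X| .
\end{equation}

\emph{Step 4: a feasible auction.} Fix $\theta$. For each buyer, compute $D_\theta$ from his signal and his report in the first market, and proceed as follows, with independent randomness for different buyers.
\begin{itemize}
\item If $D_\theta=c\ge1$, charge $\theta p_c(h)+\kappa^\theta_c$, and draw a surrogate $\tilde T$ from the law of $T$ given $J=c$.
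\item If $D_\theta=0$, charge nothing and mark the buyer as excluded. Choose a cell $c$ with probability $\bigl(\mu_c-\Prob(D_\theta=c)\bigr)/\Prob(D_\theta=0)$, or arbitrarily if the denominator is zero. Draw $\tilde T$ from the law of $T$ given $J=c$.
\end{itemize}
Run the given mechanism on the surrogates. Each buyer who is not excluded receives his surrogate's allocation in the first market, and the others receive $0$. This allocation is feasible.

When a buyer is truthful, his surrogate has exactly the law of $T$, and the surrogates are independent. So, against truthful opponents, a buyer with option $c$ has expected allocation $a_c$. The rule $D_\theta$ picks an option that maximizes his utility among $0,\dots,m$, so the auction is IC and IR. The fees are nonnegative, and therefore
\[
\theta\sum_i\E p^i_{D^i_\theta}(H^i)\le\Rev(X\mid H).
\]
Sum \eqref{eq:perbuyer} over the buyers, apply this bound under the integral, and let $\varepsilon\to0$.
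\end{proof}

Combining the lemmas and taking the supremum over mechanisms, we obtain the chain rule
\begin{equation}\label{eq:chain}
(1-\lambda)\,\Rev(X,Y\mid H)\le\ln(1/\lambda)\,\Rev(X\mid H)+\Rev(Y\mid H,X),\qquad 0<\lambda<1 .
\end{equation}
Let $W_j=\Rev(X_j,\dots,X_k\mid X_1,\dots,X_{j-1})$. Then $W_k=R_k$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:W}
(1-\lambda)W_j\le R_j\ln(1/\lambda)+W_{j+1}\qquad(j<k).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The left side of \eqref{eq:V} increases from $0$ to $\infty$ as $V_j$ runs over $[R_j,\infty)$, so $V_j$ is well defined. Put $\lambda_j=R_j/V_j$. If $W_{j+1}\le V_{j+1}$, then \eqref{eq:W} and \eqref{eq:V} give
\[
(1-\lambda_j)W_j\le R_j\ln\frac{V_j}{R_j}+V_{j+1}=V_j-R_j=(1-\lambda_j)V_j .
\]
By backward induction, $W_1\le V_1$.

For equality, take independent variables $Z_j\in[\lambda_j,1]$ with $\Prob(Z_j\ge z)=\lambda_j/z$ for $\lambda_j\le z\le1$. Since $\lambda_k=1$, we have $Z_k=1$. Divide the amount $V_1$ among the items by setting
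\[
L_1=V_1,\qquad X_j=L_jZ_j,\qquad L_{j+1}=L_j-X_j .
\]
The values always add up to $V_1$. Selling the bundle at this price extracts the entire value, so $\Rev(X_1,\dots,X_k)=V_1$.

For $j<k$, equation \eqref{eq:V} gives
\[
\E(1-Z_j)=1-\lambda_j-\lambda_j\ln(1/\lambda_j)=V_{j+1}/V_j ,
\]
so $\E L_j=V_j$ for all $j$. The earlier values determine $L_j$ and are independent of $Z_j$. Given these values, the best price for item $j$ therefore earns $\lambda_jL_j$. Hence $\Rev(X_j\mid X_1,\dots,X_{j-1})=\lambda_jV_j=R_j$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Use $\lambda_j=e^{-C_{k-j}}$ in \eqref{eq:W}. If $W_{j+1}\le C_{k-j}\sum_{l>j}R_l$, then
\[
W_j\le\frac{C_{k-j}}{1-e^{-C_{k-j}}}\sum_{l\ge j}R_l=C_{k-j+1}\sum_{l\ge j}R_l .
\]
This proves the bound by backward induction.

For sharpness, keep these $\lambda_j$, put $V_k=R_k=1$, and define for $j<k$
\[
V_j=\frac{V_{j+1}}{1-\lambda_j-\lambda_j\ln(1/\lambda_j)},\qquad R_j=\lambda_jV_j .
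\]
These numbers are positive and satisfy \eqref{eq:V}, which here reads $(1-\lambda_j)V_j=C_{k-j}R_j+V_{j+1}$. The same induction now gives $V_1=C_k\sum_jR_j$, and Theorem \ref{thm:main} supplies a distribution with this revenue.

Finally, $C_m$ increases to infinity, because the recursion has no positive fixed point. Its increments $C_m/(e^{C_m}-1)$ tend to $0$. Let $F(c)=e^c/c$, so that $F'(c)=(1-1/c)e^c/c$. By the mean value theorem, $F(C_{m+1})-F(C_m)\to1$. Thus $F(C_k)/k\to1$, that is, $C_k-\ln C_k=\ln k+o(1)$. The stated expansion follows.
\end{proof}

For two markets, Theorem \ref{thm:main} shows that the effect of a small market depends on its place in the order.

\begin{corollary}
Let $k=2$, under the assumptions of Theorem \ref{thm:main}. The exact worst-case revenue is $V_1=\rho R_1$, where $\rho>1$ solves $\rho-1-\ln\rho=R_2/R_1$.
\begin{enumerate}
\item If $R_2=\alpha R_1$ with $\alpha\ge1$, then $\rho<\alpha+3+\ln\alpha$, and $\rho=\alpha+\ln\alpha+1+o(1)$ as $\alpha\to\infty$.
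\item In all cases $V_1\le R_1+\sqrt{2R_1R_2}+R_2$, and $V_1-R_1\sim\sqrt{2R_1R_2}$ as $R_2/R_1\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\psi(\rho)=\rho-1-\ln\rho$ increases on $[1,\infty)$. Since $\alpha+3+\ln\alpha<e^2\alpha$, we have $\psi(\alpha+3+\ln\alpha)>\alpha$. The first expansion follows from $\rho=\alpha+1+\ln\rho$. For the second part put $r=\sqrt{2R_2/R_1}$. Then $\psi(1+r+r^2/2)\ge r^2/2$, because $1+r+r^2/2\le e^r$. The last claim follows from $\psi(1+\delta)\sim\delta^2/2$ as $\delta\to0$.
\end{proof}

The first part strengthens Kupfer's bound for every $\alpha$. Independence is not needed, provided that the revenue of the larger market is taken conditionally on the smaller one.

\section{Correlated Buyers and Linked Items}\label{sec:copies}

We now consider $k$ single items. A rule $Q_j:\mathbb R_+^k\to[0,1]$ that is nondecreasing in $x_j$ is truthful and individually rational for an agent who holds only the value $x_j$, when he is charged Myerson's payment \cite{myerson}
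\[
\tau_j(x)=x_jQ_j(x)-\int_0^{x_j}Q_j(z,x_{-j})\,dz .
\]
The next theorem involves no distribution.

\begin{theorem}\label{thm:copies}
Let $(q,s)$ be an IC, IR and NPT mechanism for one buyer and $k$ items. There are rules $Q_1,\dots,Q_k$, with $Q_j$ nondecreasing in $x_j$, such that for every $x\in\mathbb R^k_+$,
\[
0\le Q_j(x)\le q_j(x)\quad(1\le j\le k),\qquad s(x)\le C_k\sum_{j=1}^k\tau_j(x).
\]
\end{theorem}

Write a value vector as $(x,y)$, where $x$ is now the value of item $1$. Define $g$ and $t$ by \eqref{eq:gt}, with $a=q_1$ and no signal. We repeat the argument of Lemma \ref{lem:one}, but offer each type only the options chosen by the types below it.

\begin{lemma}\label{lem:line}
For every $\lambda\in(0,1)$ there is a rule $Q_1$, nondecreasing in $x$ and with $0\le Q_1\le q_1$, such that $(1-\lambda)s\le\ln(1/\lambda)\,\tau_1+t$ at every point.
\end{lemma}
\begin{proof}
Fix $y$ and omit it from the notation. By IC, $q_1$ is nondecreasing in $x$. Let $M(x)$ be the closure of the bounded set
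\[
\{(0,0)\}\cup\{(q_1(x'),s(x')):0\le x'\le x\},
\]
and for $\theta>0$ put $u_\theta(x)=\max_{(a,p)\in M(x)}(xa-\theta p)$. For $x>0$, let $(A_\theta(x),P_\theta(x))$ be the maximizer with the largest $a$. For $x=0$, take the maximizer $(0,0)$. Clearly $A_\theta\le q_1$.

We claim that $A_\theta$ is nondecreasing. Let $x'<x$. Every point of $M(x)\setminus M(x')$ has $a\ge q_1(x')\ge A_\theta(x')$. So a point of $M(x)$ with $a<A_\theta(x')$ lies in $M(x')$. It is weakly worse than $(A_\theta(x'),P_\theta(x'))$ for the type $x'$, and hence strictly worse for the type $x$. This proves the claim.

Since $M(x')\subseteq M(x)$, we also have $u_\theta(x)\ge u_\theta(x')+(x-x')A_\theta(x')$, and $u_\theta(0)=0$. Passing to lower Riemann sums gives $u_\theta(x)\ge\int_0^xA_\theta(z)\,dz$. Therefore Myerson's payment for the rule $A_\theta$ is at least $xA_\theta(x)-u_\theta(x)=\theta P_\theta(x)$.

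As a function of $\theta$, $u_\theta(x)$ is convex with subgradient $-P_\theta(x)$. Moreover $u_\lambda(x)\ge xq_1(x)-\lambda s(x)$, and $u_1(x)\le g(x)$ by \eqref{eq:menu}. Hence
\[
(1-\lambda)s(x)-t(x)\le u_\lambda(x)-u_1(x)=\int_\lambda^1\theta P_\theta(x)\,\frac{d\theta}\theta .
\]
Myerson's payment is linear in the allocation rule, so the lemma holds with
\[
Q_1(x)=\frac1{\ln(1/\lambda)}\int_\lambda^1A_\theta(x)\,\frac{d\theta}\theta .
\]

As for measurability, $u_\theta(x)$ is the positive part of a supremum of a Borel function over $x'\le x$. It is therefore universally measurable, jointly in $\theta$, $x$, $y$ and any further parameters on which the mechanism depends in a Borel way. The same holds for $P_\theta$, which is minus the left derivative of $u_\theta$ in $\theta$, and for $A_\theta=(u_\theta+\theta P_\theta)/x$ when $x>0$. So all the integrals here, and the expectations below, are defined.
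\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:copies}]
We use induction on $k$. For $k=1$ take $Q_1=q_1$; then $\tau_1=s$ by the payment identity of \cite{myerson}, since $s(0)=0$. Let $k>1$. By Lemma \ref{lem:later}, for each fixed value of item $1$, the allocation $(q_2,\dots,q_k)$ with payment $t$ is an IC, IR and NPT mechanism for $k-1$ items. The induction hypothesis gives rules $Q_2,\dots,Q_k$ with $t\le C_{k-1}\sum_{j\ge2}\tau_j$. Lemma \ref{lem:line}, with $\lambda=e^{-C_{k-1}}$, then gives
\[
(1-e^{-C_{k-1}})\,s\le C_{k-1}\sum_{j\ge1}\tau_j .\qedhere
\]
\end{proof}

Consider now $n$ additive buyers whose $nk$ values have an arbitrary joint distribution. Let the feasible allocations form any subset of $[0,1]^{n\times k}$ that is closed under decreasing coordinates. In the \emph{copies} setting, the distribution and the feasible set are the same, but each of the $nk$ values is held by a separate agent.

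\begin{corollary}
Among dominant-strategy truthful and ex post IR mechanisms, with utilities taken in expectation over the mechanism's lotteries, the optimal revenue from the $n$ buyers is at most $C_k$ times the optimal revenue in the copies setting.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:copies} to each buyer, for each fixed report of the others. The resulting allocation is at most the original one in every coordinate, so it is feasible. Each coordinate is nondecreasing in the corresponding value. With Myerson's payments this is a truthful and IR mechanism for the copies, and on every profile it collects at least a $1/C_k$ fraction of the original payments.
\end{proof}

This factor is optimal up to $1+o(1)$ as $k\to\infty$. Take one buyer, no constraint, and independent values with $\Prob(X_j\ge z)=1/z$ for $z\ge1$. The copies revenue is $k$. By the classical weak law for this distribution, $\sum_jX_j/(k\ln k)\to1$ in probability, so bundling earns $(1-o(1))\,k\ln k$. Unlike in Theorem \ref{thm:const}, we do not claim that $C_k$ is the exact constant here.

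\end{document}
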